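\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}

\title[Many Real Feedback Laws]{Linear Systems with Many Real Feedback Laws\\
for Every Choice of Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For a nondegenerate real system with $m$ inputs, $p$ outputs and $mp$
states, the topological degree of the pole placement map is a lower
bound for the number of real static feedback laws, whatever real closed
loop polynomial is prescribed. We find the largest possible degree when
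$p=2$ and $m$ is odd. It is the central Narayana number, which is
asymptotically the fraction $2/\sqrt{\pi m}$ of the number of complex
laws. The degree found by Eremenko and Gabrielov for the Shapiro system
is only about the square root of that number. We also give an upper
bound when $m$ or $p$ is odd, and exponential lower bounds for fixed
$p\geq3$ and large odd $m$.
\end{abstract}

\maketitle

\section{Preliminaries}

Fix integers $m,p\geq2$ and put $n=mp$. A {\em system} is a triple of
real matrices $A,B,C$ of sizes $n\times n$, $n\times m$ and $p\times n$.
Given a real monic polynomial $\phi$ of degree $n$, a {\em feedback law}
for $\phi$ is a complex $m\times p$ matrix $K$ with
$$
\det(sI-A-BKC)=\phi(s).
$$
Only the real laws can be implemented. Rosenthal and Sottile~\cite{RS}
drew attention to two extreme situations, in which no law is real or all
laws are real. The first occurs on open sets of systems when $m$ and $p$
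are even~\cite{EG2}; see also~\cite{Hao} for recent work on
stabilization. Our subject is the second. We ask how many real laws one
system can guarantee for {\em all} $\phi$ at once. We begin by recalling
the geometry and what is known.

Let $\mathcal P$ be the space of real polynomials of degree at most $n$.
Let $G\subset\wedge^p\C^{m+p}$ be the set of nonzero decomposable
vectors. This is the cone over the Grassmann variety with its vertex
removed, a manifold of dimension $n+1$. Represent $X\in G$ by an
$(m+p)\times p$ matrix with upper $p\times p$ block $X_1$ and lower
block $X_2$. The polynomial
$$
L(X):=\det\begin{bmatrix}sI-A&-BX_2\\-C&X_1\end{bmatrix}
$$
is linear in the Pl\"ucker coordinates of $X$, and its coefficient of
$s^n$ is $\det X_1$. Hence the feedback laws for $\phi$ correspond to
the points of $L^{-1}(\phi)$, by $K=X_2X_1^{-1}$.

We call a linear map $L:\wedge^p\R^{m+p}\to\mathcal P$, or a system
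inducing it, {\em nondegenerate} if $L$ has no zero on $G$. Then
$L:G\to\C^{n+1}\setminus\{0\}$ is finite and proper. Counted with
multiplicity, each fiber has $d(m,p)$ points, where $d(m,p)$ is the
degree of the Grassmann variety~\cite{BB}. This is the number of
standard Young tableaux with $p$ rows of length $m$, which we simply
call {\em tableaux}. The sign $\sgn(T)$ of a tableau is that of the
permutation obtained by reading its rows in turn.

The canonical bundle of the Grassmann variety is $\mathcal O(-m-p)$. So
$G$ carries a holomorphic volume form $\Omega$ which is defined over
$\R$ and homogeneous of degree $m+p$. Write
$L=(\theta_0,\ldots,\theta_n)$ in a basis of $\mathcal P$. The Jacobian
$J_L:=d\theta_0\wedge\cdots\wedge d\theta_n/\Omega$ is homogeneous of
degree
$$
\sigma:=n+1-m-p=(m-1)(p-1).
$$
For nondegenerate $L$ and a real regular value $\phi$, set
$$
\deg L:=\Bigl|\sum_{X\in L^{-1}(\phi),\ X\ \mathrm{real}}\sgn J_L(X)\Bigr|.
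$$
This is the absolute value of the topological degree of $L$ on real
points. It is independent of $\phi$ and locally constant in $L$. A
system thus has at least $\deg L$ real laws for every real monic $\phi$.
Here and below laws are counted with multiplicity; they are distinct for
$\phi$ outside a hypersurface. If $m$ and $p$ are both even, then
$\sigma$ is odd, and comparing $\phi$ with $-\phi$ gives $\deg L=0$.

The best understood example is the {\em Shapiro system}
of~\cite{RS}, for which $L(f_1\wedge\cdots\wedge f_p)$ is the Wronskian
of polynomials $f_1,\ldots,f_p$ of degree less than $m+p$.

\begin{thm}[Mukhin, Tarasov and Varchenko~\cite{MTV}]
For the Shapiro system, all laws are real when all roots of $\phi$ are
real.
\end{thm}

\begin{thm}[Eremenko and Gabrielov~\cite{EG1}, White~\cite{Wh}]\label{EG}
The Shapiro system has degree $I(m,p):=|\sum_T\sgn(T)|$. This vanishes
if $m+p$ is even. If $m+p$ is odd and $m\geq p$, it is the number of
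shifted standard tableaux of shape
$(\frac{m+p-1}2,\frac{m+p-3}2,\ldots,\frac{m-p+1}2)$.
\end{thm}

Stirling's formula and the product formulas in~\cite{EG1} show that, for
fixed $p$ and $m\to\infty$ with $m+p$ odd,
\begin{equation}\label{growth}
d(m,p)=p^{mp}\,m^{-O(1)},\qquad I(m,p)=p^{mp/2}\,m^{-O(1)}.
\end{equation}
So about the square root of the number of laws is guaranteed to be real.
When $p=2$ and $m$ is odd, the Shapiro system has exactly $I(m,2)$ real
laws for some $\phi$~\cite[Example~3]{EG1}. Soprunova and
Sottile~\cite{SS} extended the sign count to toric varieties. The bounds
of~\cite{MT,LP} for the Shapiro system depend on the number of real
roots of $\phi$, and are again at most $p^{mp/2}$ when there are none.

Okonek and Teleman~\cite{OT} showed how the degree of a real central
projection jumps as its center moves, so other systems may do better.
Let
$$
\Delta(m,p):=\max\{\deg L\mid L\text{ comes from a nondegenerate system}\}.
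$$
Transposing the system gives $\Delta(m,p)=\Delta(p,m)$. In the next
section we determine $\Delta(m,2)$. For odd $m$, the square root is
replaced by a loss of order only $\sqrt m$.

\section{Main Results}

Call $\phi$ {\em stable} if its roots lie in the closed left half plane.
Our main theorem is the following.

\begin{thm}\label{main}
Let $p=2$ and let $m\geq3$ be odd. Then
$$
\Delta(m,2)=\frac1m\binom{m}{(m-1)/2}^2\ \sim\ \frac{2}{\sqrt{\pi m}}\,d(m,2).
$$
There is a nonempty open set of systems with at least $\Delta(m,2)$ real
laws for every real monic $\phi$ of degree $2m$, and with $d(m,2)$
distinct real laws whenever $\phi$ is also stable.
\end{thm}

\begin{exmp}
The first values are as follows.
$$
\begin{array}{c|rrrrr}
m&3&5&7&9&11\\ \hline
I(m,2)&1&2&5&14&42\\
\Delta(m,2)&3&20&175&1764&19404\\
d(m,2)&5&42&429&4862&58786
\end{array}
$$
\end{exmp}

The proof combines an upper bound and a construction, both valid
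whenever $m$ or $p$ is odd.

Let $R$ be the real homogeneous coordinate ring of the Grassmann
variety. It is Cohen--Macaulay~\cite{Ho}. By standard monomial theory
and~\cite[\S3.15]{St}, its Hilbert series is
$(h_0+h_1x+\cdots+h_\sigma x^\sigma)/(1-x)^{n+1}$, with
$h_i=h_{\sigma-i}$. Here $h_i$ counts the tableaux having exactly $i$
entries $k$ such that $k+1$ lies in a higher row than $k$. The next
inequality is of Petrovskii--Oleinik type, and its proof is the argument
of Arnold~\cite{Ar} and Khovanskii~\cite{Kh} carried over to $G$.

\begin{prop}\label{upper}
If $m$ or $p$ is odd, then $\deg L\leq h_{\sigma/2}$ for every
nondegenerate $L$.
\end{prop}

\begin{proof}
Choose the basis of $\mathcal P$ so that $(1,0,\ldots,0)$ is a regular
value, and let $Y$ be its complex fiber. Consider the real vector space
of functions $f:Y\to\C$ with $f(\bar X)=\overline{f(X)}$. It has
dimension $d(m,p)$ and carries the nondegenerate form
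$\sum_{X\in Y}f(X)g(X)/J_L(X)$. Conjugate pairs contribute hyperbolic
planes, so the signature is $\pm\deg L$.

For $f\in R_k$, the trace of $f\Omega$ under the finite map $L$ is a
holomorphic form on $\C^{n+1}\setminus\{0\}$. Its coefficient
$y\mapsto\sum_{L(X)=y}f(X)/J_L(X)$ is homogeneous of degree $k-\sigma$.
By Hartogs' theorem it vanishes if $k<\sigma$. Therefore the restriction
of $R_{\sigma/2-1}$ to $Y$ is an isotropic subspace. Since
$\theta_1,\ldots,\theta_n,\theta_0$ is a regular sequence and $Y$ is
reduced, this subspace has dimension $\sum_{i<\sigma/2}h_i$. Hence
$\deg L\leq d(m,p)-2\sum_{i<\sigma/2}h_i=h_{\sigma/2}$.
\end{proof}

We turn to the construction. A {\em pattern} is a sequence of integers
$z_1<\cdots<z_n$ whose odd members and whose even members each form a
nonempty arithmetic progression of difference $2$. Given a pattern and a
tableau $T$, call a box $b$ {\em odd} or {\em even} according to the
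parity of $z_{T(b)}$. Given real weights $\omega_b$ on the boxes of the
rectangle, put
$$
\omega(T):=\sum_{b\ \text{odd in}\ T}\omega_b .
$$

\begin{thm}\label{formula}
Suppose $m$ or $p$ is odd. Fix a pattern, weights $\omega_b$, and a real
number $c$ different from every $\omega(T)$. Then there is a nonempty
open set of nondegenerate systems of degree
$$
\Bigl|\sum_T\sgn(T)\,\sgn\bigl(\omega(T)-c\bigr)\Bigr|,
$$
each having $d(m,p)$ distinct real laws for every stable real monic
$\phi$.
\end{thm}

Most linear maps $L$ do not come from systems, and this is the main
constraint. We will compose a discrete Wronskian with a difference
operator which has a kernel. This loses one coordinate of $L$. A small
perturbation then supplies a new coordinate, which measures $\omega(T)$.
The following standard criterion shows that the result is a system.

\begin{lem}\label{realize}
Let $L$ be nondegenerate. Suppose that the $p$-form $X\mapsto L(X)(s)$
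is decomposable over $\R(s)$. Then $L$ comes from a system, after a
change of basis in $\R^{m+p}$.
\end{lem}

\begin{proof}
Any $n$ linear forms have a common zero on $G$, so the $n+1$
coefficients of $L$ are linearly independent. Thus the $p$-form has
degree $n$ in $s$ and vanishes for no $s\in\C$. It can therefore be
written as $\det(D(s)X_1-N(s)X_2)$ with real, left coprime polynomial
matrices $D,N$. Its leading coefficient is decomposable, and we choose
the basis to make it $\det X_1$. Then $\det D$ is monic of degree $n$,
and $D^{-1}N$ is strictly proper by Cramer's rule. A minimal realization
of $D^{-1}N$ is the required system.
\end{proof}

Identify $\R^{m+p}$ with the polynomials in $x$ of degree less than
$m+p$. For a partition $\lambda$ inside the rectangle, put
$i_r=\lambda_r+p-r$, and let $X_\lambda$ be the coefficient of
$x^{i_1}\wedge\cdots\wedge x^{i_p}$ in $X$. Let $\tau>1$ and $t=\tau^2$,
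and define
$$
V_\lambda:=\det\bigl(t^{(p-r)i_j}\bigr)_{r,j=1}^p>0,\qquad
w(X):=\sum_\lambda V_\lambda X_\lambda s^{|\lambda|}.
$$
Up to the factor $s^{p(p-1)/2}$, the polynomial
$w(f_1\wedge\cdots\wedge f_p)$ is the discrete Wronskian
$\det(f_j(t^{p-r}s))$. Choosing the $f_j$ with distinct degrees shows
that $w$ is nondegenerate. Put
$$
\phi_0(s):=\prod_{k=1}^n(1+\tau^{-z_k}s).
$$
The next lemma is a variant of the limiting arguments
in~\cite{HSS,So,EG1}. It needs a separate proof because the spacing of
the roots is tied to the step $t$. All asymptotics are for
$\tau\to\infty$.

\begin{lem}\label{fiber}
For large $\tau$, the fiber $w^{-1}(\phi_0)$ consists of distinct real
points $X^T$, one for each tableau $T$. Up to a sign independent of $T$,
we have $\sgn J_w(X^T)=\sgn(T)$. Moreover
\begin{equation}\label{size}
V_\lambda X^T_\lambda=(1+o(1))\prod_{b\in\lambda}\tau^{-z_{T(b)}}.
\end{equation}
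\end{lem}

\begin{proof}
Take a variable $u_0$ and a variable $u_b$ for each box $b=(r,k)$. Set
$$
X=u_0\,f_1\wedge\cdots\wedge f_p,\qquad
f_r=x^{p-r}\sum_{k=0}^m u_{(r,1)}\cdots u_{(r,k)}\,x^k .
$$
For positive $u$, the multiples of $f_r$ are the only elements of the
span whose exponents lie in $[p-r,p-r+m]$. So $u\mapsto X$ is injective
on the positive orthant. By invariance of domain it identifies this
connected set with an open set of real points of $G$. We may therefore
compare local degrees using the coordinates $u$.

Fix $T$ and substitute
$$
u_0=U_0/V_\emptyset,\qquad u_b=U_b\,\tau^{-z_{T(b)}}\,t^{r-p}\quad(b\text{ in row }r),
$$
with $U$ near $(1,\ldots,1)$. Since $T(r+1,k+1)\geq T(r,k)+3$, we have
\begin{equation}\label{diag}
u_{(r+1,k+1)}/u_{(r,k)}=O(t\,\tau^{-3})=o(1).
\end{equation}
We claim that the diagonal term dominates the minor $X_\lambda$. Any
other nonzero term uses, for some $r<r'$ and $i<i'$, the coefficient of
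$x^i$ in $f_r$ and that of $x^{i'}$ in $f_{r'}$. Both polynomials then
contain all exponents in $[i,i']$. Exchanging $i$ and $i'$ lowers the
number of inversions and multiplies the term by
$$
\pm\prod_{l=i+1}^{i'}u_{(r,\,l-p+r)}/u_{(r',\,l-p+r')},
$$
which tends to infinity by~\eqref{diag}. This proves the claim. The
diagonal term also dominates $V_\lambda$. Thus
$$
V_\lambda X_\lambda=(1+o(1))\,U_0\prod_{b\in\lambda}U_b\,\tau^{-z_{T(b)}},
$$
uniformly for $U$ in a complex neighborhood of $(1,\ldots,1)$.

Among partitions of size $k$, the dominant one is the shape $T_k$
occupied by the entries $1,\ldots,k$. Divide the coefficient of $s^k$ in
$w(X)=\phi_0$ by $\tau^{-z_1-\cdots-z_k}$. The resulting equations
converge to
$$
U_0\prod_{b\in T_k}U_b=1,\qquad k=0,\ldots,n.
$$
At the solution $(1,\ldots,1)$, their Jacobian matrix is unitriangular
if the boxes are ordered by $T$. Its determinant is therefore $\sgn(T)$
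if they are ordered row by row. The implicit function theorem gives a
real solution $X^T$ with this sign, satisfying~\eqref{size}. Different
tableaux give different solutions. There are $d(m,p)$ of them, so they
fill the fiber.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{formula}]
{\em The difference operator.} Replacing $s$ by $ts$ in $\phi_0$ lowers
each $z_k$ by $2$. Let $\alpha(s)$ be the product of the factors
$1+\tau^{-z}s$ over the last members $z$ of the two progressions. Let
$\beta(s)$ be the product of $1+\tau^{2-z}s$ over their first members.
These quadratics satisfy
$$
\alpha(s)\phi_0(ts)=\beta(s)\phi_0(s)=:\Phi(s).
$$
Comparing the extreme coefficients shows that
$$
(Ef)(s):=\frac{\alpha(s)f(ts)-\beta(s)f(s)}{s}
$$
maps $\mathcal P$ to itself. With $g=f/\phi_0$ we have
$Ef/\Phi=(g(ts)-g(s))/s$, so $\ker E=\R\phi_0$. Define
$$
\ell(f):=\sum_{z\ \mathrm{odd}}\Res_{s=-\tau^z}\frac{f(s)}{\Phi(s)}\,ds .
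$$
Both $ds/s$ and the set of points $-\tau^z$ with $z$ odd are invariant
under $s\mapsto ts$. Hence $\ell\circ E=0$. Exactly one root of $\beta$
lies in this set, so $\ell(\phi_0)\neq0$. It follows that
$E\mathcal P=\ker\ell$ and $\mathcal P=\ker\ell\oplus\R\phi_0$.

{\em The perturbation.} Choose real functions $g_0,\ldots,g_p$ on
$\{0,\ldots,m+p-1\}$ with
$$
(g_{p-r+1}-g_{p-r})(p-r+k)=\omega_{(r,1)}+\cdots+\omega_{(r,k)}
$$
for $1\leq r\leq p$ and $0\leq k\leq m$. For small real $\delta$, define
$w^\pm$ like $w$, with $V_\lambda$ replaced by
\begin{align*}
V^-_\lambda&:=\det\bigl((1+\delta g_{p-r}(i_j))\,t^{(p-r)i_j}\bigr)_{r,j},\\
V^+_\lambda&:=\det\bigl((1+\delta g_{p-r+1}(i_j))\,t^{(p-r)i_j}\bigr)_{r,j}.
\end{align*}
Let $y_j$ be the covector $x^i\mapsto(1+\delta g_j(i))(t^js)^i$. Up to
monomial factors, $w^-(s)$ is the $p$-form
$y_{p-1}\wedge\cdots\wedge y_0$, and $w^+(ts)$ is
$y_p\wedge\cdots\wedge y_1$. These have $p-1$ factors in common, so
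every linear combination of them over $\R(s)$ is decomposable.

Write $\beta=1+\beta_1s+\beta_2s^2$, let $\square$ be the full
rectangle, and let $\kappa$ be a real number to be chosen. Put
\begin{align*}
\beta_\delta(s)&:=\frac{V^+_\emptyset}{V^-_\emptyset}+(\beta_1+\delta\kappa)s
+\beta_2\frac{V^+_\square}{V^-_\square}\,s^2,\\
L_\delta&:=\frac{\alpha(s)\,w^+(ts)-\beta_\delta(s)\,w^-(s)}{s}.
\end{align*}
The coefficients of $1$ and $s^{n+2}$ in the numerator vanish. So
$L_\delta$ takes values in $\mathcal P$, and it is decomposable. Let
$v^\pm$ and $\gamma$ be the derivatives of $w^\pm$ and $\beta_\delta$ at
$\delta=0$, and put $v=v^+-v^-$. Then
$$
L_\delta=Ew+\delta F+O(\delta^2),\qquad F=Ev^++\frac{\beta v-\gamma w}{s}.
$$

{\em The new coordinate.} Set $\xi:=\ell\circ F$ and $s_k:=-\tau^{z_k}$.
Since $w(X^T)=\phi_0$,
\begin{equation}\label{xi}
\xi(X^T)=\sum_{k:\ z_k\ \mathrm{odd}}\frac{v(X^T)(s_k)}{s_k\phi_0'(s_k)}
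\ -\ \sum_{z\ \mathrm{odd}}\Res_{s=-\tau^z}\frac{\gamma(s)}{s\beta(s)}\,ds .
\end{equation}
The second sum does not depend on $T$ and is a nonconstant affine
function of $\kappa$. For each $\tau$, choose $\kappa$ to make it equal
to $c$.

Write $v(X)=\sum_\lambda v_\lambda V_\lambda X_\lambda s^{|\lambda|}$.
Dominance of the diagonal terms in $V^\pm_\lambda$ and the choice of the
$g_j$ give $v_\lambda=\sum_{b\in\lambda}\omega_b+o(1)$. By~\eqref{size},
$$
V_\lambda X^T_\lambda s_k^{|\lambda|}
=(1+o(1))\prod_{b\in\lambda}\bigl(-\tau^{z_k-z_{T(b)}}\bigr).
$$
The product equals some number $M$ for $\lambda=T_k$, equals $-M$ for
$\lambda=T_{k-1}$, and is $o(M)$ for all other $\lambda$. Summing these
terms with weights $|\lambda|$ gives $s_k\phi_0'(s_k)=M(1+o(1))$.
Summing with weights $v_\lambda$ gives $v(X^T)(s_k)=M(\omega_b+o(1))$,
where $b$ is the box containing $k$. So~\eqref{xi} becomes
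$$
\xi(X^T)=\omega(T)-c+o(1).
$$
Fix $\tau$ so large that Lemma~\ref{fiber} applies and each $\xi(X^T)$
has the sign of $\omega(T)-c$.

{\em The degree.} Let $\pi$ be the projection of $\mathcal P$ onto
$\ker\ell$ along $\phi_0$. Follow $L_\delta$ by the linear isomorphism
\begin{equation}\label{rescale}
\mathcal P\longrightarrow\ker\ell\oplus\R,\qquad
f\longmapsto\bigl(\pi f,\ \ell(f)/\delta\bigr).
\end{equation}
As $\delta\to0$, the composite converges to $\Psi:=(Ew,\xi)$. The zeros
of $Ew$ on $G$ are the multiples of the $X^T$, where $\xi\neq0$. Thus
$\Psi$ is nondegenerate. For small $\delta\neq0$, so is $L_\delta$, and
$\deg L_\delta=\deg\Psi$.

Compare $\Psi$ with $\Psi_0:=(Ew,\ \ell(w)/\ell(\phi_0))$, which is $w$
followed by a linear isomorphism. At $X^T$, the kernel of the
differential of $Ew$ is the radial direction. Hence
$J_\Psi(X^T)=\xi(X^T)J_{\Psi_0}(X^T)$. The fiber $\Psi^{-1}(0,1)$
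consists of the real points $X^T/\xi(X^T)$. Because $\sigma$ is even,
rescaling a point by a nonzero real number does not change the sign of
$J_\Psi$. Lemma~\ref{fiber} now gives the stated degree.

{\em Stable polynomials.} The powers $(s-a)^n$ span $\mathcal P$, so
$\ell((s-a)^n)\neq0$ for some real $a$. Choose a closed disc centered at
$a$ such that $\ell$ has no zero on the compact set $S$ of real monic
polynomials of degree $n$ with all roots in the disc.
Under~\eqref{rescale}, each $\phi\in S$ goes to a real multiple of
$(\delta\,\pi\phi/\ell(\phi),1)$. This point tends to $(0,1)$, uniformly
on $S$. Now $(0,1)$ is a regular value of $\Psi$ with $d(m,p)$ real
preimages. Hence for small $\delta\neq0$ every $\phi\in S$ has $d(m,p)$
distinct real preimages under $L_\delta$. By compactness, the same is
true for all linear maps near $L_\delta$.

Finally, substitute for $s$ a real M\"obius transformation taking the
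closed left half plane, with $\infty$, onto the disc, and clear
denominators. This is a linear automorphism of $\mathcal P$, and it
preserves decomposability. Lemma~\ref{realize} yields a system, and a
neighborhood of that system is the required open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Read a tableau with two rows as a Dyck path, with an up step for each
entry of the first row. Then $h_e$ counts the paths with $e$ valleys. It
is the Narayana number
$$
h_e=\frac1m\binom me\binom m{e+1}
=\binom{m-1}e^2-\binom{m-1}{e-1}\binom{m-1}{e+1}.
$$
Proposition~\ref{upper} gives $\Delta(m,2)\leq h_{(m-1)/2}$, which is
the asserted value.

Take the pattern $z_k=k$, with weight $0$ on the first row and $1$ on
the second. Then $\omega(T)$ is the number of odd entries in the second
row. If the first row is $a_1<\cdots<a_m$, the reading word has
$\sum(a_j-j)$ inversions. So $\sgn(T)=(-1)^{\omega(T)}$, up to a sign
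independent of $T$.

It is well known that $\omega$ also has the Narayana distribution. To
see this, let $Q$ be the set of $j\in\{1,\ldots,m-1\}$ with $2j$ in the
first row, and $Q'$ the set of those with $2j+1$ in the second. Both
have $\omega(T)$ elements. The height of the path after $2j+1$ steps is
$1+2|Q\cap[1,j]|-2|Q'\cap[1,j]|$, and the Dyck condition says that these
heights are positive. By the reflection principle, the number of such
pairs of $e$-element sets is the second expression for $h_e$ above.

Theorem~\ref{formula} with $c=(m-2)/2$ now gives systems of degree
$$
\Bigl|\sum_{e=0}^{m-1}(-1)^eh_e\,\sgn(e-c)\Bigr|.
$$
Since $m$ is odd, the terms $e$ and $m-1-e$ cancel unless $e=(m-1)/2$.
What remains is $h_{(m-1)/2}$. The asymptotic formula follows from
Stirling's formula, as $d(m,2)$ is the $m$th Catalan number.
\end{proof}

\begin{rem}
Cutting an alternating sum in the middle by a linear form is modeled on
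Khovanskii's extremal vector fields~\cite{Kh}. The statement about
stable polynomials, taken alone, is closely related to the theorem of
Mukhin, Tarasov and Varchenko~\cite{MTV2} on discrete Wronskians with
roots in a strip. The main new point is the bound for arbitrary $\phi$.
\end{rem}

The rest of the paper concerns systems with more outputs. Comparing
$c=e-\frac12$ with $c=e+\frac12$ in Theorem~\ref{formula} gives:

\begin{cor}\label{level}
If $m$ or $p$ is odd, then for any pattern, any integer weights and any
integer $e$,
$$
\Delta(m,p)\geq\Bigl|\sum_{\omega(T)=e}\sgn(T)\Bigr|.
$$
\end{cor}

\begin{thm}\label{more}
Let $p=p_1+p_2$ with $p_1\geq p_2\geq1$, where each $p_i$ is even or
equal to $1$. Then
$$
\liminf_{m\to\infty,\ m\ \mathrm{odd}}\Delta(m,p)^{1/m}\ \geq\
4^{p_2}\,p_1^{p_1/2}\,p_2^{p_2/2}.
$$
In particular, the limit inferior is at least $(2p)^{p/2}$ if $4$
divides $p$, at least $\frac14(2p)^{p/2}$ if $p\equiv2\pmod4$, and at
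least $4(p-1)^{(p-1)/2}$ if $p$ is odd.
\end{thm}

For even $p\geq4$ these rates exceed the rate $p^{p/2}$
in~\eqref{growth}. For odd $p$ and odd $m$, the Shapiro system has
degree zero.

\begin{proof}
We first record an estimate. Let $I(\lambda)$ be the absolute value of
the sum of the signs of the standard tableaux of shape $\lambda$. For
fixed $q$, and $\lambda$ ranging over the partitions of $j\leq qm$ with
at most $q$ rows,
\begin{equation}\label{domino}
q^{-j/2}\sum_\lambda I(\lambda)=O(1).
\end{equation}
For each $\epsilon>0$, the shapes with some $|\lambda_r-j/q|>\epsilon m$
contribute an amount exponentially small in $m$. Indeed, exchanging the
first pair of entries $2i-1,2i$ that are not adjacent is a sign
reversing involution. In the tableaux that remain, each such pair is a
domino. Adding a domino increases one element of the set
$\{\lambda_r-r\mid 1\leq r\leq q\}$ by $2$. Recording which element
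moves, and the row of the last box if $j$ is odd, encodes these tableaux
by distinct words of length $\lceil j/2\rceil$ in $q$ letters. Both
assertions follow, the second from Hoeffding's inequality.

Fix $0<\eta<1$ and put $k=\lfloor(1-\eta)p_2m\rfloor$ and $n_i=p_im-k$.
Use the pattern
$$
\underbrace{2,4,\ldots,2n_1}_{n_1},\quad
\underbrace{2n_1+1,2n_1+2,\ldots,2n_1+2k}_{2k},\quad
\underbrace{2n_1+2k+1,2n_1+2k+3,\ldots}_{n_2}
$$
and call these the first, middle and last phases. Cut the rectangle into
an upper block of $p_1$ rows and a lower block of $p_2$ rows. Consider
the fillings by $1,\ldots,n$ which increase along the rows and columns
of each block, and in which the box $(p_1+1,1)$ is odd and the box
$(p_1,m)$ is even. In such a filling the first phase lies in the upper
block and the last phase in the lower block. The middle phase has $k$
entries in each.

Give a filling the weight $\sgn(T)(-1)^{e(T)}$, where $e(T)$ is the
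number of odd boxes in the lower block. Let $\Sigma$ be the total weight
of those fillings which are tableaux. Choose $\omega$ to be $1$ on the
lower block and $0$ on the upper block, and then add $n+1$ at
$(p_1+1,1)$ and $2(n+1)$ at $(p_1,m)$. The value $\omega(T)$ encodes
$e(T)$ and the parities of these two boxes. So Corollary~\ref{level}
gives $\Delta(m,p)\geq|\Sigma|/(n+1)$.

To estimate $\Sigma$, normalize the weights by a factor $p_1^{-1/2}$ for
each upper box and $p_2^{-1/2}$ for each lower box. A filling consists
of standard tableaux $T',T''$ on the blocks and an interleaving of their
entries. The two parity conditions involve only the interleaving. As in
the case of two rows, the number of inversions between the blocks is
congruent modulo $2$ to $e(T)$ plus a constant. Thus
$\sgn(T)(-1)^{e(T)}=\pm\sgn(T')\sgn(T'')$, with a fixed sign. Every
interleaving whose middle phase begins in the lower block and ends in
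the upper block is allowed. By~\eqref{growth}, and since $I(m,1)=1$, the
normalized total weight of all fillings has absolute value at least
\begin{equation}\label{mainterm}
\binom{2k-2}{k-1}\prod_{i=1,2}I(m,p_i)\,p_i^{-p_im/2}\ \geq\ 4^k\,m^{-O(1)}.
\end{equation}
It remains to show that the fillings which are not tableaux contribute
exponentially less.

Regard a filling as a walk of the vector $\lambda\in\Z^p$ of row
lengths. Call $\lambda$ {\em bad} if $\lambda_{p_1}<\lambda_{p_1+1}$. A
filling is a tableau exactly when its walk avoids bad vectors, and these
can occur only in the middle phase. Sort the other fillings by the last
time $n_1+j$ at which the walk is bad, and by the entries of the two
special boxes. There are at most $n^3$ classes. Fix one, and cut its
walks at time $n_1+j$.

The signed count of initial pieces ending at
$\lambda=(\lambda',\lambda'')$ has absolute value at most
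$\binom{j}{|\lambda''|}I(\lambda')I(\lambda'')$. Suppose that
$|\lambda''|$ is within $\epsilon m$ of $j/2$, and that each row length
is within $\epsilon m$ of the average in its block. Since $p_1\geq p_2$
and $j\leq2k$,
$$
\lambda_{p_1}-\lambda_{p_1+1}\ \geq\
\frac{n_1+j/2}{p_1}-\frac{j/2}{p_2}-4\epsilon m\ \geq\ (\eta-4\epsilon)m .
$$
With $\epsilon=\eta/5$, such a vector is not bad. By Hoeffding's
inequality and~\eqref{domino} with its tail bound, the normalized counts
at bad vectors have $\ell^1$ norm $O(2^j\rho^m)$, where $\rho<1$ depends
only on $p$ and $\eta$. The same bound holds for their $\ell^2$ norm.

For the remaining steps, define operators on $\ell^2(\Z^p)$ by
$$
\Gamma_r[\lambda]=(-1)^{\lambda_{r+1}+\cdots+\lambda_p}\,[\lambda+\mathbf e_r].
$$
The product of these signs along a walk is $\sgn(T)$. The $\Gamma_r$ are
unitary, and distinct ones anticommute. So for real $a_r$, the operator
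$\Gamma=\sum a_r\Gamma_r$ satisfies
$\Gamma\Gamma^*+\Gamma^*\Gamma=2\sum a_r^2$. A normalized step of the
middle phase is of this form with $\sum a_r^2=2$, and hence has norm at
most $2$. Within our class, every condition on a walk is a restriction
on its position at a given time. Imposing it inserts a coordinate
projection, which does not increase the norm. Finally, the normalized
signed counts of completions through the last phase form a vector of
norm $O(1)$, by~\eqref{domino} applied to the rotated lower block.

Each class therefore contributes $O(2^j\rho^m\,2^{2k-j})=O(4^k\rho^m)$.
Summed over all classes, this is negligible against~\eqref{mainterm}.
Removing the normalization gives
$$
\Delta(m,p)\geq4^k\,p_1^{p_1m/2}\,p_2^{p_2m/2}\,m^{-O(1)}
$$
for large odd $m$. Now let $\eta\to0$.

For the special cases take $p_1=p_2$ if $4$ divides $p$ or $p=2$, and
$p_2=1$ if $p$ is odd. In the remaining case take $p_1=p_2+2$, and use
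$p_1^{p_1}p_2^{p_2}\geq(p/2)^p$.
\end{proof}

\begin{rem}
Theorem~\ref{main} is sharp as a statement about the degree. It does not
exclude a system with more than $\Delta(m,2)$ real laws for every $\phi$
for some other reason. For fixed $p\geq3$, the bounds of
Proposition~\ref{upper} and Theorem~\ref{more} are exponentially far
apart, and Theorem~\ref{more} says nothing about even $m$. The case
$p=2$ is special because there the sign of a tableau is determined by
the single number $\omega(T)$. We do not know whether
$\Delta(m,p)=h_{\sigma/2}$ in general when $m$ or $p$ is odd.
\end{rem}

\end{document}
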